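# Solving Convex Joint Chance Constrained Programs in Polynomial Time from Nearly Linearly Many Samples under a Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible set of a joint chance constrained program (JCCP) may be convex although its sample version is not. We show that this hidden convexity can be exploited at almost no cost in data. We assume that the feasible sets are convex at the risk levels between $(1-\delta)\alpha$ and $\alpha$, that a strictly feasible point is known, and that a tail condition holds. The tail condition is satisfied whenever a normalized conditional value-at-risk (CVaR) approximation is conservative by a bounded factor. Under these assumptions, a randomized polynomial-time method finds a solution that is feasible at level $\alpha$ and, up to a relative objective tolerance, as good as the global optimum at level $(1-\delta)\alpha$. For a fixed objective tolerance and tail constant, it uses $d/(\alpha\delta^2)$ samples in dimension $d$, up to logarithmic factors. We prove that no method can use fewer, up to such factors. The distribution is unknown and need not be continuous, log-concave or light-tailed.

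## 1 Introduction

Consider the joint chance constrained program

$$\text{(P)}\qquad \text{minimize } h(x)=b^Tx,\quad \text{subject to } p(x):=\Pr\{c(x,\xi)>0\}\le\alpha,\ \ x\in X.$$

Here $X\subset\Re^d$ is compact and convex, $b\neq0$, and $c=\max\{c_1,\dots,c_m\}$, where each $c_i(\cdot,\xi)$ is a convex function on $\Re^d$. We have independent observations of $\xi$ but no formula for its distribution.

Suppose that the feasible set of Problem (P) happens to be convex. A small example shows why this is hard to use. Let $\xi$ be uniform on $X=[0,1]^d$, let $c_i(x,\xi)=x_i-\xi_i$, and let $h(x)=-\sum_i x_i$. The feasible set $\{x:\prod_i(1-x_i)\ge1-\alpha\}$ is convex. Under an empirical distribution it becomes a finite union of boxes, and every maximal corner is a strict local optimum. No sample size removes these local optima.

Convexity is known for several classes of JCCPs (Borell 1975, Prékopa 2003, Lagoa et al. 2005, van Ackooij and Malick 2019). Hong, Yang and Zhang (2011) pointed out that it may also hold without being verifiable. Their sequential convex approximation improves the CVaR solution toward a KKT point, and so reaches a global optimum in that case. Their guarantee is asymptotic, and they identified speed and the need for a fully specified distribution as the main obstacles. This raises the question studied here: *how many observations does an efficient method need in order to pass from the CVaR approximation to the global optimum of a convex JCCP?*

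Existing approaches give up optimality, efficiency or economy of data.

- The CVaR approximation (Rockafellar and Uryasev 2000, Nemirovski and Shapiro 2006) and the scenario approach (Calafiore and Campi 2006) are tractable but conservative.
- The sample-average approximation (Luedtke and Ahmed 2008) and optimal scenario discarding (Campi and Garatti 2011) compete with the optimum at level $(1-\delta)\alpha$, and about $d/(\alpha\delta^2)$ samples suffice. However, they require solving a problem that is NP-hard in general (Luedtke et al. 2010).
- Smoothing and difference-of-convex methods (Peña-Ordieres et al. 2020, Kannan and Luedtke 2021, Li et al. 2026, Wang et al. 2026) target stationary points.
- Random-walk methods are global and run in polynomial time (Kannan et al. 1995, Belloni et al. 2015), but they need accurate function values.

For instance, the method of Belloni et al. (2015) needs errors of order $\varepsilon/d$ to reach accuracy $\varepsilon$. This costs order $d^2$ samples at a single point and order $d^3$ samples uniformly. For adversarial errors, a dimension-dependent tolerance is unavoidable (Risteski and Li 2016). If each replication yields only one function value, then order $d^2$ replications are necessary in convex optimization (Shamir 2013).

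In this paper we obtain all three properties together. Let $\nu$ be the optimal value at level $(1-\delta)\alpha$, and place the origin at a known strictly feasible point, so that $\nu<0$. Under convexity at the levels in $[(1-\delta)\alpha,\alpha]$ and a tail condition with constant $A$, Theorem 2 gives a polynomial-time method that, with high probability, returns $\hat x$ with

$$p(\hat x)\le\alpha,\qquad h(\hat x)\le(1-\eta)\nu,$$

from

$$\tilde O\!\left(\frac{d}{\alpha\delta^2}\cdot\frac{A^4}{\eta^4}\right)$$

observations. The bound does not involve $m$ or the dimension of $\xi$, and the conditioning of the problem enters only through logarithms. Theorem 3 shows that the factor $d/(\alpha\delta^2)$ is necessary even with unlimited computation. To our knowledge, no earlier polynomial-time method attains it for this class.

The main tool is not specific to chance constraints. Theorem 1 minimizes a convex expectation over any convex body from $\tilde O(d/\varepsilon^4)$ replications. The sample paths may be arbitrary bounded functions, provided that each can be evaluated at many points.

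The proof builds on several known ideas. Gradient estimation by random perturbation, with its $\varepsilon^{-4}$ rate, follows Flaxman et al. (2005). Matching the perturbation to a barrier is due to Abernethy et al. (2008), and we use the entropic barrier of Bubeck and Eldan (2015). Gaussian smoothing of a bounded function is known to have a dimension-free gradient bound (e.g., Salman et al. 2019). The geometric input is a theorem of Bizeul and Klartag (2025). A comparison of this type is used for smoothing inside a fixed body, with one-point feedback and quadratic dependence on $d$, in Lemma 54 of arXiv:2612.49284. Our contribution is to combine these ideas with common random numbers and to reduce a convex JCCP to the resulting problem.

Our approach has limitations. We have not removed the tail condition, and we do not claim that the powers of $A$, $1/\eta$ and the logarithms are optimal. The running time is a polynomial of high degree, and we report no computations. If the convexity or tail assumption fails, only feasibility is guaranteed.

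Section 2 reformulates the JCCP, Section 3 treats convex expectations, and Section 4 combines the two. Section 5 proves the lower bound, and Section 6 concludes.

## 2 A Quantile Formulation

Throughout, $d\ge2$, $0<\alpha\le1/3$, $0<\delta\le1/4$ and $0<\eta\le1/2$. The letter $C$ denotes universal constants. Let

$$\Omega_\beta=\{x\in X:p(x)\le\beta\},\qquad \alpha_0=(1-\delta)\alpha,\qquad \alpha_1=(1-\delta/4)\alpha .$$

The sets $\Omega_\beta$ are compact because $p$ is lower semicontinuous. Let $x^*$ minimize $h$ over $\Omega_{\alpha_0}$, and let $\nu=h(x^*)$. The *gauge* of a convex set $K$ with $0$ in its interior is $\|x\|_K=\inf\{u>0:x/u\in K\}$.

### 2.1 Assumptions

**Assumption 1.** *Numbers $0<r\le R$ are known such that $O:=\operatorname{conv}\{\pm re_1,\dots,\pm re_d\}\subset X\subset B(0,R)$, and the set $S=\{\xi:c(x,\xi)\le0\text{ for all }x\in O\}$ has probability at least $1-\alpha/2$.*

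This is a quantitative Slater condition. Membership in $S$ is decided at the $2d$ vertices of $O$.

**Assumption 2.** *The set $\Omega_\beta$ is convex for every $\beta\in[\alpha_0,\alpha]$.*

The method needs no certificate or representation of this convexity.

**Assumption 3.** *A number $A\ge1$ is known such that*
$$\Pr\{\xi\in S,\ c(tx^*,\xi)>0\}\le A\alpha t\qquad\text{for all }t\in(0,1].$$

Assumption 3 says that the risk added by moving from the origin toward $x^*$ is at most proportional to the distance moved. To relate it to CVaR, define the normalized constraint function

$$\gamma(x,\xi)=\begin{cases}\inf\{u>0:c(x/u,\xi)\le0\},&\xi\in S,\\ 0,&\xi\notin S.\end{cases}$$

It is convex and positively homogeneous in $x$. For $u>0$,

$$\gamma(x,\xi)>u\iff \xi\in S\ \text{ and }\ c(x/u,\xi)>0.\tag{1}$$

Since $B(0,r/\sqrt d)\subset O$, we also have

$$|\gamma(x,\xi)-\gamma(y,\xi)|\le\sqrt d\,\|x-y\|/r.\tag{2}$$

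We work in real arithmetic. We charge unit cost for drawing a uniform or normal variable, testing membership in $X$, and evaluating $c$ or $\gamma$. The last is a one-dimensional root-finding problem, with a closed form for linear and quadratic constraints.

**Proposition 1.** *Suppose that Assumption 1 is satisfied.*

*(a) If $A\ge1$ and $x^*/A$ satisfies the approximation $\mathrm{CVaR}_{1-\alpha}(\gamma(x,\xi))\le1$, then Assumption 3 holds.*

*(b) If $c$ is quasiconvex in $(x,\xi)$ and the law of $\xi$ is $s$-concave for some $s\in(-\infty,0]$, then Assumptions 2 and 3 hold with $A=2^{1-s}$.*

*(c) If $c(x,\xi)=\xi^Tx-1$ and $\xi$ is symmetric stable with index in $[1,2]$, then Assumptions 2 and 3 hold, with $A$ depending only on the index.*

*(d) If $c+1$ is a seminorm in each of its two arguments and $\xi$ is log-concave, then Assumption 3 holds with $A=2$.*

*Proof.* (a) For $u\ge1$, Equation (1) gives $\Pr\{\gamma(x^*,\xi)>u\}\le p(x^*)\le\alpha$. Hence
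$$A\ge\mathrm{CVaR}_{1-\alpha}(\gamma(x^*,\xi))\ge \frac u\alpha\Pr\{\gamma(x^*,\xi)>u\}.$$
Now take $u=1/t$.

(b) Recall that $s$-concavity means
$$\Pr\{(1-t)E_0+tE_1\}\ge\big[(1-t)\Pr\{E_0\}^s+t\Pr\{E_1\}^s\big]^{1/s},$$
with the geometric mean when $s=0$ (Borell 1975). Applied to the sets $\{\xi:c(x,\xi)\le0\}$, it gives Assumption 2.

Next let $E_t=\{\xi\in S:c(tx^*,\xi)\le0\}$. Then $E_0=S$ and $E_t\supset(1-t)E_0+tE_1$. Put $\lambda=\Pr\{E_1\}/\Pr\{S\}$. Since $(1-\lambda)\Pr\{S\}\le\alpha$, we have $\lambda\ge1/2$. The function $t\mapsto(1-t+t\lambda^s)^{1/s}$ is convex, and its slope at zero is
$$-\int_\lambda^1u^{s-1}du\ge-2^{1-s}(1-\lambda).$$
Therefore $\Pr\{S\}-\Pr\{E_t\}\le2^{1-s}\alpha t$.

(c) The variable $\xi^Tx$ is distributed as $n(x)Z$, where $n$ is a seminorm and $Z$ is standard symmetric stable. Thus $\Omega_\beta=\{x\in X:n(x)\le1/z_\beta\}$, where $z_\beta>0$ is the upper $\beta$-quantile of $Z$. The tail of $Z$ is either Gaussian or asymptotic to a power with exponent at most $-1$. Hence there is $A$ such that $\Pr\{Z>z/t\}\le At\Pr\{Z>z\}$ for all $z\ge z_{1/3}$ and $t\in(0,1]$. Take $z=z_\alpha$.

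(d) For a log-concave law, a symmetric convex set $E$ and $u\ge1$, we have $\Pr\{\xi\notin uE\}\le\Pr\{\xi\notin E\}^{(u+1)/2}$ (Guédon 1999). Take $E=\{\xi:c(x^*,\xi)\le0\}$ and $u=1/t$, and note that $\alpha^{(u+1)/2}\le2\alpha/u$. □

Part (b) covers all log-concave laws and all multivariate Student laws, including those without a mean. Part (d) covers the constraint of the norm optimization problem of Hong et al. (2011), but it does not assert that this constraint is convex.

### 2.2 CVaR Approximation

We use a relaxed sample CVaR constraint to confine the search. Let

$$\Lambda=3\sqrt d\,R/r,\qquad \kappa=64A\log\Lambda+3,\qquad N=\lceil32(d\log\Lambda+3)/\alpha\rceil .$$

Given observations $\xi_1,\dots,\xi_N$, define

$$D=\Big\{x\in X:\frac1N\sum_{j=1}^N[\gamma(x,\xi_j)-1]^+\le8A\alpha\log\Lambda\Big\}.\tag{3}$$

This set is convex and contains $O$.

**Lemma 1.** *Suppose that Assumptions 1 and 3 are satisfied. Then, with probability at least $3/4$,*

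$$x^*\in D\qquad\text{and}\qquad D/\kappa\subset\Omega_{\alpha_0}.\tag{4}$$

*Proof.* By Equation (2), $\gamma(x^*,\xi)\le\Lambda$. Equation (1) and Assumption 3 then give
$$\mathrm E[\gamma(x^*,\xi)-1]^+\le\int_1^\Lambda\frac{A\alpha}{u}\,du=A\alpha\log\Lambda .$$
By Markov's inequality, $x^*\in D$ with probability at least $7/8$.

Fix an $(r/\sqrt d)$-net of $X$ with at most $\Lambda^d$ points. Call a net point $y$ *risky* if $\Pr\{\gamma(y,\xi)>\kappa-1\}>\alpha/4$. By the Chernoff bound, except with probability $\Lambda^de^{-N\alpha/32}<1/8$, every risky point has $\gamma(y,\xi_j)>\kappa-1$ for at least $N\alpha/8$ indices $j$.

On this event, let $x\in X$ satisfy $\Pr\{\gamma(x,\xi)>\kappa\}>\alpha/4$. By Equation (2), its nearest net point is risky, and $\gamma(x,\xi_j)>\kappa-2$ for at least $N\alpha/8$ indices. The average in Equation (3) then exceeds $(\kappa-3)\alpha/8=8A\alpha\log\Lambda$, so $x\notin D$.

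Hence every $x\in D$ satisfies
$$p(x/\kappa)\le\Pr\{\xi\notin S\}+\Pr\{\gamma(x,\xi)>\kappa\}\le3\alpha/4\le\alpha_0 .\qquad\square$$

### 2.3 An Averaged Quantile Function

For an integer $M\ge1$, let $k=\lceil(1-\delta/2)\alpha M\rceil$. Let $\mathsf B$ be the $k$th smallest of $M$ independent uniform variables on $[0,1]$, and let $\mathsf B'$ be the point of $[\alpha_0,\alpha_1]$ nearest to $\mathsf B$. Define

$$Q(x)=\mathrm E\,\|x\|_{\Omega_{\mathsf B'}} .$$

Under Assumptions 1 and 2, $Q$ is convex and positively homogeneous, and

$$\|x\|_{\Omega_{\alpha_1}}\le Q(x)\le\|x\|_{\Omega_{\alpha_0}}.\tag{5}$$

Unlike $p$, which is only quasiconvex at the relevant levels, $Q$ remains convex when it is smoothed.

The function $Q$ has a bounded estimator with exponentially small bias. Let $\omega=(\xi_1,\dots,\xi_M,U)$, where $U$ is uniform on $(0,\kappa)$ and all entries are independent. Set $Y(x,\omega)=1$ if $x/U\notin X$ or if $c(x/U,\xi_j)>0$ for at least $k$ indices $j$. Otherwise set $Y(x,\omega)=0$.

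**Lemma 2.** *Suppose that Assumptions 1 and 2 are satisfied. For every $x\in\kappa\Omega_{\alpha_0}$,*
$$|\mathrm E\,Y(x,\omega)-Q(x)/\kappa|\le2e^{-M\alpha\delta^2/32}.$$

*Proof.* A point $z$ violates at least $k$ of the $M$ observations with probability $\Pr\{\mathrm{Bin}(M,p(z))\ge k\}=\Pr\{\mathsf B<p(z)\}$. Therefore
$$\mathrm E\,Y(x,\omega)=\frac1\kappa\int_0^\kappa\Pr\{x/u\notin\Omega_{\mathsf B}\}\,du .$$
If $\mathsf B$ is replaced by $\mathsf B'$, the right-hand side becomes $Q(x)/\kappa$, because $\|x\|_{\Omega_{\mathsf B'}}\le\kappa$. The replacement changes it by at most
$$\Pr\{\mathsf B\ne\mathsf B'\}=\Pr\{\mathrm{Bin}(M,\alpha_0)\ge k\}+\Pr\{\mathrm{Bin}(M,\alpha_1)<k\}.$$
The two events are deviations of at least $M\alpha\delta/2$ and $M\alpha\delta/4$ from means that are less than $M\alpha$. The Chernoff bounds give the claim. □

## 3 Sequential Exponential Tilting

The sample paths $Y(\cdot,\omega)$ are discontinuous and nonconvex. In this section we show that convexity of their mean is enough.

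### 3.1 Algorithm SET

Let $K$ be a convex body, given by a membership oracle, with $B(0,r_0)\subset K\subset B(0,R_0)$. Consider

$$\text{(CE)}\qquad\text{minimize } f(x),\quad\text{subject to } x\in K,$$

where $f:K\to[0,1]$ is convex. Fix $\varepsilon\in(0,1/2)$ and let $L=C_0\log(dR_0/(r_0\varepsilon))$, where $C_0$ is a large universal constant. We may draw independent replications $\omega$ and evaluate a measurable function $F(x,\omega)\in[0,1]$ at any $x\in\Re^d$. We require only that

$$|\mathrm E\,F(x,\omega)-f(x)|\le e^{-L}\qquad\text{for all }x\in K.\tag{6}$$

Let $K'=(1-\varepsilon)K$ and $K''=(1-\varepsilon/2)K$. With a small universal constant $c_0>0$, set

$$\sigma=\frac{c_0}{L^{3/2}},\qquad \rho=\frac{\varepsilon r_0}{6\sqrt{dL}},\qquad V=\frac8{\varepsilon^2\sigma^2},$$

$$J=\lceil2d+4L\rceil,\qquad T=\Big\lceil\frac{dV\log(1/\varepsilon)}{\varepsilon^2}\Big\rceil .$$

**Algorithm SET**

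**Step 0.** Set $\theta_1=0$ and $t=1$.

**Step 1.** Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of the density $\pi_t(y)\propto e^{-\theta_t^Ty}$ on $K'$. Compute $\hat\mu_t\in K'$ and $\hat\Sigma_t$ such that
$$\|\Sigma_t^{-1/2}(\hat\mu_t-\mu_t)\|\le\varepsilon/\sqrt V,\qquad \tfrac12\Sigma_t\preceq\hat\Sigma_t\preceq2\Sigma_t .\tag{7}$$
Set $\Gamma_t=\sigma^2\hat\Sigma_t+\rho^2I$.

**Step 2.** Draw one new replication $\omega_t$ and independent standard normal vectors $G_1,\dots,G_J$. Set
$$w_t=\frac1J\sum_{j=1}^JF\big(\hat\mu_t+\varepsilon\Gamma_t^{1/2}G_j,\ \omega_t\big)\,G_j,\qquad g_t=\frac1\varepsilon\,\Gamma_t^{-1/2}w_t\,1_{\{\|w_t\|\le2\}} .$$

**Step 3.** Set $\theta_{t+1}=\theta_t+(\varepsilon/V)g_t$. If $t<T$, increase $t$ by one and go to Step 1. Otherwise return $\bar x=T^{-1}\sum_{t=1}^T\hat\mu_t$.

Step 1 uses no data. Step 2 uses the same replication at all $J$ points, which keeps $\|w_t\|$ bounded independently of $d$. Since $\Sigma_t\preceq2\Gamma_t/\sigma^2$, we have

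$$g_t^T\Sigma_tg_t\le V.\tag{8}$$

### 3.2 Properties of Algorithm SET

Besides Gaussian concentration, we use three known results. Below, $G$ is a standard normal vector in $\Re^d$.

**Fact 1** (Bizeul and Klartag 2025, Theorem 1.5 and Corollary 1.6). *If $W$ is a log-concave random vector in $\Re^d$ with mean zero and identity covariance, then every gauge $\varphi$ satisfies $\mathrm E\varphi(G)\le C\log d\cdot\mathrm E\varphi(W)$.*

**Fact 2** (Bubeck and Eldan 2015, Lemma 2). *A centered real log-concave variable $W$ satisfies $\mathrm EW^3\le2(\mathrm EW^2)^{3/2}$.*

**Fact 3** (Lovász and Vempala 2006, 2007). *The density proportional to $e^{-\theta^Ty}$ on $K'$ can be sampled within total variation distance $\tau$ in time polynomial in $d$, $\log(R_0/r_0)$, $\log(2+\|\theta\|R_0)$ and $1/\tau$.*

In Properties 1 to 3 we suppose that Equation (7) holds at every iteration. We write $\mathrm E_t$ for expectation conditional on everything before Step 2 of iteration $t$, and we drop the index $t$ when it is fixed.

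The first property says that a Gaussian vector almost as wide as $\pi_t$ stays inside $K$.

**Property 1.** *If $Z\sim N(0,\Gamma_t)$, then $\Pr\{\hat\mu_t+Z\notin K''\}\le e^{-L}$.*

*Proof.* Let $H=K'-\mu$, and define the gauges $\varphi(u)=\|\Sigma^{1/2}u\|_H$ and $\hat\varphi(u)=\|\hat\Sigma^{1/2}u\|_H$. If $W\sim\pi_t$, then $\|W-\mu\|_H\le1$. Fact 1, applied to $\Sigma^{-1/2}(W-\mu)$, gives $\mathrm E\varphi(G)\le CL$. Since $\hat\Sigma\preceq2\Sigma$, Jensen's inequality gives $\mathrm E\hat\varphi(G)\le\sqrt2\,\mathrm E\varphi(G)$.

A gauge is a nonnegative maximum of linear functions $a^Tu$, and $\mathrm E[a^TG]^+=\|a\|/\sqrt{2\pi}$. Its Lipschitz constant is therefore at most $\sqrt{2\pi}$ times its Gaussian mean. Thus $\varphi$ and $\hat\varphi$ are $CL$-Lipschitz.

By Equation (7) and $\varepsilon/\sqrt V\le\sigma$, we obtain $\|\hat\mu-\mu\|_H\le CL\sigma$. By Gaussian concentration, $\hat\varphi(G)\le CL^{3/2}$ except with probability $e^{-L-1}$. If $c_0$ is small enough, it follows that $\|\hat\mu-\mu+\sigma\hat\Sigma^{1/2}G\|_H\le1$. This means that $\hat\mu+\sigma\hat\Sigma^{1/2}G\in K'$.

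Write $Z=\sigma\hat\Sigma^{1/2}G+\rho G'$, where $G'$ is an independent copy of $G$. Except with probability $e^{-L-1}$,
$$\rho\|G'\|\le\rho\big(\sqrt d+\sqrt{2L+2}\big)\le\varepsilon r_0/2 .$$
Since $K'+B(0,\varepsilon r_0/2)\subset K''$, the property follows. □

The second property says that $g_t$ acts on average as a subgradient.

**Property 2.** *For every $y\in K'$, we have $\mathrm E_t[g_t^T(\mu_t-y)]\ge f(\hat\mu_t)-f(y)-6\varepsilon$.*

*Proof.* Since $K''+B(0,\varepsilon r_0/2)\subset K$ and $0\le f\le1$, the subgradients of $f$ at points of $K''$ have norm at most $2/(\varepsilon r_0)$. Let $\bar f$ be the supremum of the corresponding supporting affine functions. It is convex and $2/(\varepsilon r_0)$-Lipschitz on $\Re^d$, and it equals $f$ on $K''$.

Let $Z=\Gamma^{1/2}G$. Since $\operatorname{tr}\Gamma\le3R_0^2$, we have $\mathrm E\|Z\|^4\le CR_0^4$. Gaussian integration by parts gives
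$$\bar g:=\mathrm E\,\nabla\bar f(\hat\mu+\varepsilon Z)=\varepsilon^{-1}\Gamma^{-1/2}\,\mathrm E[\bar f(\hat\mu+\varepsilon Z)G].$$

We first bound $\bar g^T(\hat\mu-y)$. Apply the subgradient inequality at $\hat\mu+\varepsilon Z$ to the point $(1-\varepsilon)y+\varepsilon(\hat\mu+Z)$, and then use convexity. This gives
$$(1-\varepsilon)\nabla\bar f(\hat\mu+\varepsilon Z)^T(\hat\mu-y)\ge\bar f(\hat\mu+\varepsilon Z)-(1-\varepsilon)f(y)-\varepsilon\bar f(\hat\mu+Z).$$
By Jensen's inequality, $\mathrm E\bar f(\hat\mu+\varepsilon Z)\ge f(\hat\mu)\ge(1-\varepsilon)f(\hat\mu)$. By Property 1 and the Cauchy–Schwarz inequality,
$$\mathrm E\bar f(\hat\mu+Z)\le1+\frac{CR_0}{\varepsilon r_0}e^{-L/2}\le2 .$$
Taking expectations and dividing by $1-\varepsilon\ge1/2$, we obtain
$$\bar g^T(\hat\mu-y)\ge f(\hat\mu)-f(y)-4\varepsilon.\tag{9}$$

We next compare $\mathrm E_tg$ with $\bar g$. Let $e(x)=\mathrm EF(x,\omega)-\bar f(x)$. By Equation (6), $|e|\le e^{-L}$ on $K''$. In all cases, $|e(\hat\mu+\varepsilon Z)|\le2+2\|Z\|/r_0$. By Property 1 and the convexity of $K''$, the point $\hat\mu+\varepsilon Z$ lies outside $K''$ with probability at most $e^{-L}$. Bessel's and Hölder's inequalities give
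$$\big\|\mathrm E_tw-\mathrm E[\bar f(\hat\mu+\varepsilon Z)G]\big\|\le\big(\mathrm E\,e(\hat\mu+\varepsilon Z)^2\big)^{1/2}\le C\frac{R_0}{r_0}e^{-L/4}.$$

It remains to account for the truncation of $w$. Let $\mathbf G$ be the matrix with columns $G_1,\dots,G_J$. Since $0\le F\le1$, we have $\|w\|\le\|\mathbf G\|_{\rm op}/\sqrt J$ for every sample path. Except with probability $e^{-L}$,
$$\|\mathbf G\|_{\rm op}\le\sqrt J+\sqrt d+\sqrt{2L}\le2\sqrt J .$$
Also $\mathrm E_t\|w\|^2\le d$, so $\mathrm E_t[\|w\|1_{\{\|w\|>2\}}]\le\sqrt d\,e^{-L/2}$. Since $\|\Gamma^{-1/2}\|_{\rm op}\le1/\rho$, we conclude that
$$\|\mathrm E_tg-\bar g\|\le\frac{CR_0/r_0+\sqrt d}{\varepsilon\rho}\,e^{-L/4}\le\frac{\varepsilon}{2R_0}\tag{10}$$
when $C_0$ is large enough.

Finally, Equations (7) and (8) give $|g^T(\mu-\hat\mu)|\le\varepsilon$. Combining this with Equations (9) and (10) and $\|\hat\mu-y\|\le2R_0$ proves the property. □

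The third property is the regret bound for exponential weights. Note that $\mu_1$ is the centroid of $K'$.

**Property 3.** *Let $z\in K'$ and $y=(1-\varepsilon)z+\varepsilon\mu_1$. Then $\sum_{t=1}^Tg_t^T(\mu_t-y)\le2\varepsilon T$.*

*Proof.* Let $a=\varepsilon/V$ and $\Phi(\theta)=\log\int_{K'}e^{-\theta^Tx}dx$. Fix $t$ and put $\phi(u)=\Phi(\theta_t+uag_t)$. Then $\phi'(0)=-ag_t^T\mu_t$. By Equation (8), $\varsigma^2:=\phi''(0)\le a^2V\le1/4$.

Exponential tilts of $\pi_t$ are log-concave, so Fact 2 gives $\phi'''\le2(\phi'')^{3/2}$. Hence $\phi''(u)\le\varsigma^2/(1-u\varsigma)^2$ on $[0,1]$. Integrating twice,
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le-ag_t^T\mu_t-\varsigma-\log(1-\varsigma)\le-ag_t^T\mu_t+a^2V .$$

The set $(1-\varepsilon)z+\varepsilon K'\subset K'$ has relative volume $\varepsilon^d$ and centroid $y$. By Jensen's inequality,
$$\Phi(\theta_{T+1})-\Phi(0)\ge-d\log(1/\varepsilon)-a\sum_tg_t^Ty .$$
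Combining the two bounds gives
$$\sum_tg_t^T(\mu_t-y)\le\frac{d\log(1/\varepsilon)}a+aVT\le2\varepsilon T.\qquad\square$$

**Theorem 1.** *Let $f:K\to[0,1]$ be convex, and let $F\in[0,1]$ satisfy Equation (6). Algorithm SET uses $T=O(dL^4/\varepsilon^4)$ replications and can be implemented in time polynomial in $d$, $1/\varepsilon$ and $\log(R_0/r_0)$. Its output satisfies*
$$\mathrm Ef(\bar x)-\inf_Kf\le11\varepsilon .$$
*The bounds on replications and time hold for every $F\in[0,1]$.*

*Proof.* We always have $\|g_t\|\le2/(\varepsilon\rho)$, so $\log(2+\|\theta_t\|R_0)=O(L)$. We implement Step 1 by the empirical mean and covariance of independent draws from Fact 3. One-dimensional marginals of log-concave laws have bounded standardized fourth moments. By Chebyshev's inequality, polynomially many draws therefore make Equation (7) fail with probability at most $\varepsilon/T$ per iteration. This proves the time bound.

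Consider an idealized run that substitutes the exact moments whenever Equation (7) fails. It coincides with the actual run with probability at least $1-\varepsilon$.

Fix $x\in K$ and take $z=(1-\varepsilon)x$ in Property 3. The resulting point $y$ is deterministic, and $f(y)\le f(x)+2\varepsilon$. For the idealized run, convexity and Properties 2 and 3 give
$$\mathrm Ef(\bar x)\le\frac1T\sum_t\mathrm Ef(\hat\mu_t)\le f(y)+8\varepsilon\le f(x)+10\varepsilon .$$
Passing to the actual run adds at most $\varepsilon$. □

## 4 A Monte Carlo Method for Problem (P)

We apply Algorithm SET to a Lagrangian of $h$ and $Q$. Let $\mathcal V$ consist of the numbers $(1-\eta/2)^j\|b\|R$, $j=0,1,\dots$, that are at least $r\|b\|_\infty/2$. These are guesses of $|\nu|$, and there are $O(\eta^{-1}\log\Lambda)$ of them. For $v\in\mathcal V$, define

$$K_v=\{x\in D:h(x)\le2v\},\qquad F_v(x,\omega)=\frac{\kappa Y(x,\omega)+[h(x)/v]_{-2\kappa}^{2}+2\kappa}{5\kappa},$$

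where the bracket denotes projection onto $[-2\kappa,2]$. Then $0\le F_v\le1$. Also $O\subset K_v$, because $\max_Oh=r\|b\|_\infty\le2v$. We use

$$r_0=r/\sqrt d,\qquad R_0=R,\qquad \varepsilon=\frac{\eta}{440\kappa},\qquad M=\Big\lceil\frac{32(L+1)}{\alpha\delta^2}\Big\rceil .$$

Let $\vartheta\in(0,1)$ be the permitted failure probability.

**Algorithm MC**

**Step 1.** Draw $N$ observations and form the set $D$ of Equation (3).

**Step 2.** Draw $T$ new replications $\omega_1,\dots,\omega_T$. For every $v\in\mathcal V$, run Algorithm SET on $(K_v,F_v)$ with these same replications. If its output $\bar x$ has $h(\bar x)<0$, record the candidate $v\bar x/|h(\bar x)|$.

**Step 3.** Perform Steps 1 and 2 independently $\lceil\log_2(2/\vartheta)\rceil$ times in total. Let $n_c=|\mathcal V|\lceil\log_2(2/\vartheta)\rceil$, which bounds the number of candidates.

**Step 4.** Draw $\lceil C\log(2n_c/\vartheta)/(\alpha\delta^2)\rceil$ new observations. Accept each candidate that lies in $X$ and violates at most a fraction $(1-\delta/8)\alpha$ of them. Return the best accepted candidate, or the origin if there is none.

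**Theorem 2.** *Suppose that Assumptions 1 to 3 are satisfied, and let $\ell=\log(dAR/(r\eta))$. Algorithm MC uses at most*

$$C\,\frac{d}{\alpha\delta^2}\cdot\frac{A^4}{\eta^4}\cdot\ell^9\log\frac2\vartheta$$

*observations of $\xi$. It runs in time polynomial in $d$, $A$, $1/\alpha$, $1/\delta$, $1/\eta$, $\log(R/r)$ and $\log(1/\vartheta)$. With probability at least $1-\vartheta$, its output $\hat x$ satisfies*

$$\hat x\in X,\qquad p(\hat x)\le\alpha,\qquad h(\hat x)\le(1-\eta)\min\{h(x):x\in X,\ p(x)\le(1-\delta)\alpha\}.$$

*All of these conclusions except the last inequality hold under Assumption 1 alone, for any input $A\ge1$.*

*Proof.* We have $\kappa=O(A\ell)$ and $L=O(\ell)$. Hence $T=O(dA^4\ell^8/\eta^4)$ and $M=O(\ell/(\alpha\delta^2))$. Each repetition uses $N+TM$ observations, and Step 4 is of lower order. The time bound follows from Theorem 1.

By the Chernoff bound and a union bound, with probability at least $1-\vartheta/2$, Step 4 rejects every candidate with $p>\alpha$ and accepts every candidate in $\Omega_{\alpha_1}$. Since $p(0)\le\alpha/2$, the output is then feasible.

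It remains to show that each repetition, with probability at least $1/2$, produces a candidate in $\Omega_{\alpha_1}$ with objective value at most $(1-\eta)\nu$.

Since $O\subset\Omega_{\alpha_0}\subset B(0,R)$, we have $r\|b\|_\infty\le|\nu|\le\|b\|R$. Thus there is $v\in\mathcal V$, not depending on the data, such that
$$(1-\eta)|\nu|\le v\le(1-\eta/2)|\nu| .$$
Only the run with this $v$ has to succeed, which is why the runs may share their replications.

Condition on a set $D$ that satisfies Equation (4). For $x\in K_v$, we have $0\le Q(x)\le\kappa$ by Equation (5). We also have $-2\kappa v\le\kappa\nu\le h(x)\le2v$, so the projection in $F_v$ is inactive on $K_v$. Hence
$$f(x)=\frac{Q(x)+h(x)/v+2\kappa}{5\kappa}$$
is a convex function from $K_v$ to $[0,1]$. By Lemma 2 and the choice of $M$, the pair $(F_v,f)$ satisfies Equation (6).

Now $x^*\in K_v$, $Q(x^*)\le1$ and $h(x^*)/v\le-1-\eta/2$. Therefore
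$$\inf_{K_v}f\le\frac25-\frac{\eta}{10\kappa}.$$
Theorem 1 bounds the expected optimality gap by $11\varepsilon=\eta/(40\kappa)$. By Markov's inequality, with conditional probability at least $3/4$, we have $f(\bar x)<2/5$. This means that
$$Q(\bar x)<-h(\bar x)/v .$$
Then $h(\bar x)<0$. By homogeneity, the candidate $x'=v\bar x/|h(\bar x)|$ satisfies $Q(x')<1$, so $x'\in\Omega_{\alpha_1}$ by Equation (5). Its objective value is $-v\le(1-\eta)\nu$.

By Lemma 1, a repetition thus succeeds with probability at least $9/16$. All repetitions fail with probability at most $\vartheta/2$. □

**Remark 1.** Assumption 3 and the convexity of $c(\cdot,\xi)$ serve only to construct $D$ and to ensure that $x^*$ exists. Suppose instead that we have a closed convex conservative approximation $\mathcal C$, given by a membership oracle, with $O\subset\mathcal C\subset\Omega_{\alpha_0}$ and $x^*\in\kappa\mathcal C$ for a known $\kappa\ge1$. Taking $D=\kappa\mathcal C\cap X$ gives the same guarantee under Assumption 2 from $\tilde O(d\kappa^4/(\alpha\delta^2\eta^4))$ observations. The constraint may then be an arbitrary pass/fail simulation.

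**Remark 2.** A continuous convex objective $h$ can be handled with an epigraph variable. Place the new origin at $(0,z_0)$, where $z_0=\max_Oh+r$. The guarantee becomes $h(\hat x)\le\nu+\eta(z_0-\nu)$.

## 5 A Lower Bound on the Sample Size

The factor $d/(\alpha\delta^2)$ is needed already for a single linear constraint whose feasible sets are polyhedra.

**Theorem 3.** *Let $\delta\le1/32$ and $\eta\le1/16$. There is a family of problems that satisfy Assumptions 1 to 3 with $r=1/2$, $R=\sqrt d$ and $A=2$, that differ only in the law of $\xi$, and that have the following property. If a method uses $n$ observations and, on every member, returns $\hat x\in\Omega_\alpha$ with $h(\hat x)\le(1-\eta)\nu$ with probability at least $3/4$, then*
$$n\ge\frac{d-1}{12288\,\alpha\delta^2}.$$

*Proof.* Write $x=(x_0,\dots,x_{d-1})$, and let $X=[-1,1]^d$ and $h(x)=-x_0$. For $\tau\in\{\pm1\}^{d-1}$, the random constraint is drawn as follows.

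- With probability $\alpha/2$, it is $\chi(x_i-u)\le0$. Here $i$ is uniform on $\{1,\dots,d-1\}$ and $u$ is independent and uniform on $[-1,1]$. Given these, $\chi=\pm1$ has mean $16\delta\tau_i$.
- With probability $(3/4-5\delta)\alpha$, it is $x_0\le1/2$.
- With probability $8\delta\alpha$, it is $x_0\le u$, where $u$ is uniform on $[1/2,1]$.
- Otherwise it is the trivial constraint $-1\le0$.

Let $\bar\tau(x)=\sum_{i\ge1}\tau_ix_i/(d-1)\in[-1,1]$. For $x\in X$,
$$\frac{p(x)}\alpha=\frac14+4\delta\bar\tau(x)+\Big(\frac34-5\delta\Big)1_{\{x_0>1/2\}}+8\delta[2x_0-1]^+ .$$
It follows that, for $\beta\in[\alpha_0,\alpha]$,
$$\Omega_\beta=\Big\{x\in X:\ 2x_0-1\le\frac{1-\bar\tau(x)}2+\frac{\beta-\alpha_0}{8\delta\alpha}\Big\}.\tag{11}$$
Indeed, both sides contain every point of $X$ with $x_0\le1/2$, and the defining inequalities agree when $x_0>1/2$. Thus Assumption 2 holds.

Only constraints of the first type can cut $O$, so Assumption 1 holds. A constraint that holds on $O$ also holds on $X/2$, because it involves a single coordinate. The probability in Assumption 3 is therefore zero for $t\le1/2$. It is at most $\alpha$ for every $t$, so we may take $A=2$.

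By Equation (11), $\nu=-1$. A successful output has $\hat x_0\ge15/16$, and Equation (11) with $\beta=\alpha$ then forces $\bar\tau(\hat x)\le-1/2$. We may assume that the output always lies in $X$. If $\tau$ is uniformly distributed, then
$$\mathrm E\,\bar\tau(\hat x)\le-\frac12\cdot\frac34+\frac14=-\frac18 .\tag{12}$$

Flipping one coordinate of $\tau$ changes the law of one observation by the Kullback–Leibler divergence
$$\frac{\alpha}{2(d-1)}\cdot16\delta\log\frac{1+16\delta}{1-16\delta}\le\frac{384\,\alpha\delta^2}{d-1}.$$
Since $|\hat x_i|\le1$, Pinsker's inequality gives
$$|\mathrm E[\tau_i\hat x_i]|\le\Big(\frac{192\,n\alpha\delta^2}{d-1}\Big)^{1/2}$$
for every $i\ge1$. Averaging over $i$ and comparing with Equation (12) proves the theorem. □

## 6 Conclusion and Future Research

We have considered JCCPs that are convex near the target risk level, have a known strictly feasible point, and satisfy a tail condition. For a fixed objective tolerance and tail constant, Theorems 2 and 3 show that polynomial-time methods need the same number of observations as unrestricted ones, up to logarithmic factors. The convexity does not have to be verified, and the solution is feasible with high probability even when convexity fails.

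Three questions remain open. The first is whether a nearly linear sample size is possible without Assumption 3. The second is whether the factor $\varepsilon^{-4}$ in Theorem 1 can be reduced to $\varepsilon^{-2}$ while keeping both polynomial time and nearly linear dependence on $d$. The third is whether log-concave sampling can be replaced by a short sequence of convex programs, which could make the method practical.

## References

Abernethy, J., E. Hazan, and A. Rakhlin. 2008. Competing in the dark: An efficient algorithm for bandit linear optimization. *Proceedings of COLT*.

Belloni, A., T. Liang, H. Narayanan, and A. Rakhlin. 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *Proceedings of COLT*; arXiv:1501.07242.

Bizeul, P. and B. Klartag. 2025. Distances between non-symmetric convex bodies: Optimal bounds up to polylog. arXiv:2510.20511.

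Borell, C. 1975. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, **6** 111–136.

Bubeck, S. and R. Eldan. 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. arXiv:1412.1587.

Calafiore, G. and M. C. Campi. 2006. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, **51** 742–753.

Campi, M. C. and S. Garatti. 2011. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications*, **148** 257–280.

Flaxman, A., A. Kalai, and H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proceedings of SODA*.

Guédon, O. 1999. Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, **46** 165–173.

Hong, L. J., Y. Yang, and L. Zhang. 2011. Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Operations Research*, **59** 617–630.

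Kannan, R. and J. Luedtke. 2021. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Mathematical Programming Computation*, **13** 705–751.

Kannan, R., J. Mount, and S. Tayur. 1995. A randomized algorithm to optimize over certain convex sets. *Mathematics of Operations Research*, **20** 529–549.

Lagoa, C. M., X. Li, and M. Sznaier. 2005. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, **15** 938–951.

Li, Z., N. Jiang, and R. Jiang. 2026. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

Lovász, L. and S. Vempala. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *Proceedings of FOCS*.

Lovász, L. and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30** 307–358.

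Luedtke, J. and S. Ahmed. 2008. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, **19** 674–699.

Luedtke, J., S. Ahmed, and G. Nemhauser. 2010. An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, **122** 247–272.

Nemirovski, A. and A. Shapiro. 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, **17** 969–996.

Peña-Ordieres, A., J. Luedtke, and A. Wächter. 2020. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization*, **30** 2221–2250.

Risteski, A. and Y. Li. 2016. Algorithms and matching lower bounds for approximately-convex optimization. *Advances in Neural Information Processing Systems*, **29**.

Rockafellar, R. T. and S. Uryasev. 2000. Optimization of conditional value-at-risk. *The Journal of Risk*, **2** 21–41.

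Salman, H., et al. 2019. Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems*, **32**.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. *Proceedings of COLT*.

*Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body.* Preprint, arXiv:2612.49284.

van Ackooij, W. and J. Malick. 2019. Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming*, **175** 1–27.

Wang, Y., N. Jiang, and H. Shen. 2026. On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.
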